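# The price of re-establishing perfect monitoring against all strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediator with a noisy view of a game broadcasts a message so that $K$ players can reconstruct the past actions. We ask whether a signalling scheme that works against all strategies costs more than a scheme designed for the most expensive i.i.d. strategy. The alphabets are finite, and the mediator's signal is independent of the players' signals given the action. The mediator may randomize and speaks over a noiseless link after a long block. Whenever reconstruction is possible, the ratio of the two prices is at most $2-1/K$, and this value is attained for every $K$. For two players we give a single-letter formula for the price against all strategies. Its natural extension fails for three players. When the number of players is part of the input, no algorithm can decide whether the two prices are equal.

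## I. Introduction

In a dynamic game, a player can react only to what he observes. Le Treust and Lasaulce [1] proposed to repair a poor monitoring structure by adding a mediator, who observes the play imperfectly and broadcasts what the players are missing. They evaluate the price of this operation for a known i.i.d. source of actions, and they point out in their conclusion that the players could manipulate the code through their actions.

Monitoring matters most after a deviation, so the designer needs a code that works whatever the players do. Is it enough to budget for the most expensive strategy? If not, how much more is needed? Write $U_1$ for the supremum of the prices of known i.i.d. strategies, and $R^\star$ for the price against all strategies. In the model of Sec. II, and provided reconstruction is possible, we obtain the following answers.

- For two players, $R^\star$ has a single-letter expression.
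- For $K$ players, $U_1\le R^\star\le(2-1/K)U_1$, and the constant is sharp for every $K$.
- From three players on, sending the same description of the mediator's signal to everybody can be strictly suboptimal.
- Whether $R^\star=U_1$ is undecidable when $K$ is not bounded.

The gap arises because two strategies may look identical to the mediator while leaving different players in the dark and calling for different descriptions.

The closest earlier results lack one of these features. The resilient codes of [2], [3] withstand unilateral deviations, but their encoder sees the actions exactly. Orlitsky and Roche [4] treat function computation at one decoder, and Sgarro [5] treats lossless coding for several decoders, both for a known source. Budkuley, Dey and Prabhakaran [6] allow a noisy encoder and an adversary, with a single decoder and a distortion criterion. They prove a max-min lower bound and a min-max upper bound. We show that with several decoders the analogues of both bounds can be strict at once.

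Some of our tools are borrowed. Combining the past of one observation with the future of another comes from broadcast converses [7]; see [8] for its use in source coding. Matroids were turned into broadcast problems in [9], and type classes were used to realize entropy functions in [10]. The undecidable problem from which we reduce is due to Yashfe [11].

Sec. III solves the two-player case, and Sec. IV determines the largest possible gap. Sec. V treats three or more players, and Sec. VI gives a small example. The proofs are in the appendices.

## II. System Model

The set of actions $\mathcal A$ and the sets of signals $\mathcal Q,\mathcal S_1,\dots,\mathcal S_K$ are finite. As in [1], an action may be a profile or any other strategic information. Logarithms are in base 2.

When $a$ is played, the players' private signals are drawn from a fixed joint law with marginals $g_i(\cdot|a)$. Independently, the mediator's signal is drawn from $m(\cdot|a)$. Players who observe the action exactly need no help and need not be counted in $K$.

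A *strategy* $\sigma$ is any rule that draws the action of stage $t$ as a function of the past actions and the past private signals of all the players.

**Definition 1.** In a code of length $n$ and rate $R$, the mediator waits until stage $n$ and then broadcasts without noise a message $M$ taking at most $2^{nR}$ values. The message is a possibly randomized function of $Q^n$. Player $i$ computes an estimate $\hat A_i^n$ from $(M,S_i^n)$.

Perfect and almost perfect monitoring correspond to the errors
$$\sup_\sigma\mathbb P_\sigma\big(\exists i:\hat A_i^n\ne A^n\big)\qquad\text{and}\qquad\sup_\sigma\max_{i,t}\mathbb P_\sigma\big(\hat A_{i,t}\ne A_t\big).$$
We call them the *block error* and the *stage error*.

**Definition 2.** The price $R^\star$ is the infimum of the rates at which the error can be made to vanish as $n\to\infty$. The price of a known strategy is defined in the same way, with $\sigma$ fixed.

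We prove all upper bounds for the block error and all lower bounds for the stage error. Every result therefore holds under either criterion. Prices are in bits per stage, without the normalization used in [1].

## III. Reconstruction for Two Players

### A. The Painting Condition

Two distinct actions $a,b$ are *confusable* if $g_i(s|a)g_i(s|b)>0$ for some $i$ and $s$.

**Definition 3.** The graph $\mathcal G$ on $\mathcal Q$ joins $q$ and $q'$ if $m(q|a)m(q'|b)>0$ for some confusable $a,b$. The *painting condition* holds if $\mathcal G$ has no loop.

These notions follow the bi-auxiliary graph and the painting condition of [1]. Without the painting condition, no rate suffices against all strategies (see Lemma 1). **We assume it throughout.**

### B. The Rate of a Description

**Definition 4.** A *description* is a channel $w$ that maps each $q$ to a random independent set $W$ of $\mathcal G$ containing $q$. For $p\in\Delta(\mathcal A)$, put
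$$h_i(p)=H(A|S_i),\qquad J(p,w)=I(W;Q|A),\qquad\Gamma(p)=\min_wJ(p,w),$$
under the law $p(a)g_i(s|a)m(q|a)w(W|q)$.

The pair $(W,S_i)$ determines $A$, since two candidate actions would produce an edge inside $W$. The quantity $\Gamma$ is the conditional graph entropy of [4]. All three functions are continuous. The function $h_i$ is concave, and $J$ is linear in $p$ and convex in $w$.

The following benchmark combines the ideas of [4] and [5].

**Proposition 1.** *The price of the known i.i.d. strategy $p$ is at most $\max_ih_i(p)+\Gamma(p)$, with equality if $p$ has full support. Hence the supremum of these prices is*
$$U_1=\max_{p,i}\,[h_i(p)+\Gamma(p)].$$

*Proof.* See Appendix A.

### C. Main Result

Let $pm$ denote the law of $Q$ when $A$ has law $p$. The mediator cannot distinguish two i.i.d. strategies with the same image $pm$.

**Definition 5.** For $k\ge1$, let
$$U_k=\max\Big[\sum_{i=1}^K\lambda_ih_i(p_i)+\Gamma\Big(\sum_{i=1}^K\lambda_ip_i\Big)\Big].$$
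The maximum is over probability vectors $\lambda$ with at most $k$ nonzero entries, and over $p_1,\dots,p_K$ with $p_1m=\dots=p_Km$.

For $k=1$ this agrees with Proposition 1.

**Theorem 1.** *Under the painting condition, $U_1\le U_2\le R^\star\le U_K$, and*
$$U_K=\max_\mu\ \min_w\ \max_i\ \max_{p:\,pm=\mu}\ [h_i(p)+J(p,w)],\tag{1}$$
*where $\mu$ ranges over the possible laws of $Q$. In particular, for two players $R^\star$ is given by (1).*

*Proof.* See Appendix A.

In (1), the mediator measures the frequencies $\mu$ of its signals and chooses one description. It then pays for the worst player and the worst strategy compatible with $\mu$.

## IV. The Price of Manipulation

### A. Erasure Structures

All our examples belong to one family.

**Definition 6.** An *erasure structure* is specified by a finite set $V$, a family of nonempty subsets of $V$ called *edges*, an integer $L$, and finitely many *modes*. Mode $j$ has a hidden set $E_j\subseteq V$ and an integer $0\le\ell_j\le L$. There is one player $j$ for each mode with $\ell_j>0$.

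The mediator's signals are the pairs $q=(y,x)\in\{0,1\}^L\times\mathbb Z_4^V$. Two signals *conflict* if their $x$-parts differ at every coordinate of some edge. There are two kinds of actions.

- An *ordinary action* is a triple $(j,y,x_{V\setminus E_j})$. The mediator sees $(y,x)$, where $x_{E_j}$ is drawn uniformly. Player $j$ sees the action except for the first $\ell_j$ bits of $y$. The other players see all of it.
- A *probe* is an ordered pair $(q,q')$ of conflicting signals. The mediator sees $q$, and every player sees the unordered pair $\{q,q'\}$.

The graph $\mathcal G$ consists of all conflicting pairs and some pairs with different $y$. The painting condition therefore holds.

### B. Main Result

**Theorem 2.** *Under the painting condition, $U_k\le(2-1/k)U_1$ for every $k$. Consequently*
$$U_1\le R^\star\le\Big(2-\frac1K\Big)U_1.$$
*If $m$ is deterministic, or if $p\mapsto pm$ is injective, then $R^\star=U_1$. For every $K$ there is a $K$-player erasure structure with $U_1=2$ and $R^\star=4-2/K$.*

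*Proof.* See Appendix B.

When $U_1>0$, we call $R^\star/U_1$ the *price of manipulation*. Its largest value over $K$-player structures is exactly $2-1/K$.

## V. Reconstruction for Three or More Players

### A. One Description Is Not Enough

**Theorem 3.** *For every $K\ge2$ there is a $K$-player erasure structure with*
$$U_1=2,\qquad R^\star=3,\qquad U_K=4-2/K.$$
*For $K\ge3$ it satisfies $U_1<R^\star<U_K$.*

*Proof.* See Appendix C.

The code sends partial information about $K$ components of the mediator's signal. Which components the players can recover depends on the strategy, and the mediator need not know which ones they are.

The bound $U_2$ is not the general answer either. For $K\ge3$, the extremal structure of Theorem 2 has $U_2\le3<R^\star$.

### B. Main Result

A function on the subsets of a finite set $N$ is *almost entropic* if it is a limit of functions $T\mapsto H((\xi_e)_{e\in T})$, where the $\xi_e$ are finitely valued random variables. These functions form a closed convex cone [12]. Yashfe [11, Theorem 1 and the equivalent statement following it] proved that no algorithm decides whether the rank function of a given finite matroid is almost entropic.

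**Theorem 4.** *From a finite matroid one can compute an erasure structure and an integer $L$ such that $U_1=L$, and*
$$R^\star=L\iff\text{the rank function of the matroid is almost entropic}.$$
*Hence no algorithm decides whether $R^\star=U_1$ for monitoring structures with rational probabilities and arbitrarily many players. This holds even when the painting condition is satisfied and all the $g_i$ are deterministic.*

*Proof.* See Appendix D.

## VI. A Two-Player Example

Take $V=\{1,2\}$ with the single edge $V$, and two modes with $E_j=\{j\}$ and $\ell_j=L=2$. This is the structure of Theorem 3 for $K=2$. The mediator sees three symbols $(y,x_1,x_2)$ of two bits each. Conveying $y$ identifies the ordinary actions. Conveying either $x_1$ or $x_2$ identifies the probes.

Suppose that the actions are almost always of mode 1, and uniform within that mode. The players then nearly always know $x_2$, so the description $(y,x_2)$ costs about two bits. For mode 2, the same holds for $(y,x_1)$. No known i.i.d. strategy costs more than two bits.

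However, both modes give the mediator a uniform signal. If it describes $x_1$ on a fraction $\theta$ of the stages and $x_2$ on the others, it pays $2+2\theta$ in mode 1 and $4-2\theta$ in mode 2. The best compromise costs three bits, and by Theorem 3 no code does better. Protection against manipulation raises the price by 50%, the most that is possible with two players.

## VII. Concluding Remarks

Budgeting for the most expensive known strategy is not enough in general, but twice that budget always is. The exact price has a single-letter expression for two players, while deciding whether any supplement is needed is impossible in general.

Our reduction uses a number of players that grows with the matroid. We do not know whether there is a single-letter formula for exactly three players. We also leave open the case of a fixed positive stage error, and joint source-channel coding over a noisy link.

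## Appendix A. Proof of Theorem 1 and Proposition 1

### The lower bound

The first lemma shows that the message and the actions of all stages but one nearly determine a description of the remaining stage.

**Lemma 1.** *Consider a code with stage error at most $\varepsilon$. Fix a stage $t$, and draw the actions of the other stages independently, with arbitrary fixed laws. Let $\kappa(\cdot|q)$ be the law of $O=(M,(A_u)_{u\ne t})$ when the mediator's signal at stage $t$ is set to $q$. Then there is a map $o\mapsto W(o)$ into the independent sets of $\mathcal G$, the empty set included, such that*
$$\kappa(\{o:q\notin W(o)\}\,|\,q)\le c_0\varepsilon\quad\text{for all }q.$$
*The constant $c_0$ depends only on the monitoring structure.*

*Proof.* Let $\rho$ be the least positive value of $m(q|a)g_i(s|a)$. Take an edge $qq'$ of $\mathcal G$, witnessed by actions $a\ne b$, a player $i$ and a signal $s$.

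Consider two experiments. In the first, $a$ is played at stage $t$ and we condition on $(Q_t,S_{i,t})=(q,s)$. In the second, $b$ is played and we condition on $(q',s)$. In each, player $i$ errs at stage $t$ with probability at most $\varepsilon/\rho$.

Given $O=o$, his signals at the other stages have law $\prod_{u\ne t}g_i(\cdot|a_u)$ in both experiments. His estimate thus has the same conditional law in both, and it cannot equal both $a$ and $b$. Hence
$$\sum_o\min\{\kappa(o|q),\kappa(o|q')\}\le2\varepsilon/\rho.\tag{2}$$
For a loop, (2) would give $\varepsilon\ge\rho/2$, which shows that the painting condition is necessary.

Let $W(o)$ be the set of $q$ such that $\kappa(o|q)>\kappa(o|q')$ for every neighbour $q'$ of $q$. This set is independent. Summing (2) over the neighbours of $q$ gives the claim with $c_0=2|\mathcal Q|/\rho$. ∎

Put $\mathcal I(p)=\frac1nI(M;Q^n|A^n)$, computed under the i.i.d. strategy $p$.

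**Lemma 2.** *For codes of rate $R$ whose stage error tends to zero, and for all $i$ and $p$,*
$$R\ge h_i(p)+\mathcal I(p)-o(1).\tag{3}$$
*Moreover, if $pm=p'm$ and $\lambda\in[0,1]$, then*
$$\lambda\mathcal I(p)+(1-\lambda)\mathcal I(p')\ge\Gamma(\lambda p+(1-\lambda)p')-o(1).\tag{4}$$

*Proof.* Given $A^n$, the sequence $S_i^n$ is independent of $(Q^n,M)$. Therefore
$$nR\ge I(M;A^n,Q^n|S_i^n)=nh_i(p)-H(A^n|M,S_i^n)+n\mathcal I(p).$$
Fano's inequality, applied at each stage, gives (3).

For (4), draw $Q^n$ i.i.d. with law $pm$, and draw $M$ from $Q^n$. For each $t$, draw $A_t$ and $B_t$ from $Q_t$ with fresh independent randomness, so that $(A_t,Q_t)$ has law $p(a)m(q|a)$ and $(B_t,Q_t)$ has law $p'(a)m(q|a)$. Put
$$O_t=(M,B^{<t},A^{>t}).$$
Given $Q^{<t}$, the sequence $B^{<t}$ is independent of $(M,A^n,Q_t)$. So
$$H(Q^n|M,A^n)=\sum_tH(Q_t|M,A^n,Q^{<t},B^{<t})\le\sum_tH(Q_t|O_t,A_t).$$
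The chain rule in the reverse order gives, with the same $O_t$,
$$H(Q^n|M,B^n)=\sum_tH(Q_t|M,B^n,Q^{>t},A^{>t})\le\sum_tH(Q_t|O_t,B_t).$$

The chain $(A_t,B_t)-Q_t-O_t$ is Markov. The channel from $Q_t$ to $O_t$ is that of Lemma 1, with $p'$ played before $t$ and $p$ after $t$. Let $w_t$ be the resulting channel from $q$ to $W(O_t)$. By data processing,
$$\mathcal I(p)\ge\frac1n\sum_tJ(p,w_t),\qquad\mathcal I(p')\ge\frac1n\sum_tJ(p',w_t).$$

Replacing $W$ by $\{q\}$ whenever $q\notin W$ turns $w_t$ into a description. This changes $w_t$ by $o(1)$, uniformly in $t$. Since $J$ is uniformly continuous and linear in $p$, (4) follows. ∎

Add (3) for $(i,p)$ and for $(j,p')$, with weights $\lambda$ and $1-\lambda$, and apply (4). This gives $R^\star\ge U_2$. The inequality $U_2\ge U_1$ holds by definition.

Now let $p$ have full support, and consider codes that work only for the i.i.d. strategy $p$. When $p'=p$, the strategies used above are obtained by conditioning on $A_t$. This multiplies the error by at most $1/\min_ap(a)$. So (3) and (4) still hold for this $p$, which proves the lower bound of Proposition 1.

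### Two standard tools

*Shared randomness is free* [13]. Suppose that a code uses a random seed, independent of the play and known to the encoder and the decoders. Draw $n^2$ independent seeds. Fix a play, that is, a realization of all actions and signals. By Hoeffding's inequality, the error averaged over these seeds exceeds its mean by more than $n^{-1/4}$ with probability at most $e^{-2n^{3/2}}$.

There are $2^{O(n)}$ plays, so for large $n$ some choice of seeds is good for all of them. After stage $n$, the mediator picks one of these seeds uniformly and announces it with $O(\log n)$ bits. Under every strategy, the block error grows by $o(1)$.

*Hashing.* Suppose that an object known to the mediator belongs, with probability $1-o(1)$, to a player's list of expected size at most $2^{nc+o(n)}$. An independent uniformly random hash of any rate above $c$ then identifies it with probability $1-o(1)$, by the union bound. One hash serves all the players.

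### The upper bound

For $\delta\ge0$, let $P_\mu^\delta=\{p:\|pm-\mu\|_1\le\delta\}$. When this set is nonempty, put
$$v_\delta(\mu)=\min_w\max_i\max_{p\in P_\mu^\delta}[h_i(p)+J(p,w)].$$
The arrays $\nu(i,a)=\lambda_ip_i(a)$ with $p_i\in P_\mu^\delta$ form a compact convex set. The function $\sum_i\lambda_i[h_i(p_i)+J(p_i,w)]$ is continuous, concave in $\nu$ and convex in $w$. The minimax theorem gives
$$v_\delta(\mu)=\max_{\lambda,\ p_i\in P_\mu^\delta}\Big[\sum_i\lambda_ih_i(p_i)+\Gamma\Big(\sum_i\lambda_ip_i\Big)\Big].$$
For $\delta=0$ this proves (1). By compactness it also shows that $\sup_\mu v_\delta(\mu)\to U_K$ as $\delta\to0$.

Fix $\eta>0$, and choose $\delta>0$ such that this supremum is at most $U_K+\eta$. Let $w_\mu$ attain $v_\delta(\mu)$, and let it be any description if $P_\mu^\delta$ is empty. We use the standard estimates on types [14, Ch. 2].

*Encoding.* The mediator computes the type $\mu$ of $q^n$ and passes $q^n$ through the memoryless channel $w_\mu$. It retains only the joint type $\pi$ of the input and the output. Let $I_\pi$ be the mutual information of $\pi$.

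For each $\pi$, the seed provides an infinite sequence of independent codewords, uniform on the type class of the output marginal. Let $W^n$ be the first codeword that has joint type $\pi$ with $q^n$. Each codeword qualifies with probability at least $2^{-nI_\pi-o(n)}$. So the index of $W^n$ is at most $2^{n(I_\pi+\eta)}$ with probability $1-o(1)$. The mediator sends $\pi$, which takes $O(\log n)$ bits, and a hash of $W^n$.

*Decoding.* Given the play and $\pi$, the word $W^n$ is uniform on its conditional type class. Given the play alone, it therefore has law $\prod_tw_\mu(\cdot|q_t)$.

Let $p$ be the type of $a^n$. Apply Azuma's inequality to the signals, and then Hoeffding's inequality to $W^n$. With probability $1-o(1)$, uniformly in $\sigma$, the joint type of $(a^n,s_i^n,q^n,W^n)$ is within $o(1)$ of $p\,g_i\,m\,w_\mu$. In particular $p\in P_\mu^\delta$.

Under the law $p\,g_i\,m\,w_\mu$, the chain $W-Q-A-S_i$ is Markov and $(W,S_i)$ determines $A$. Thus
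$$I(W;Q)-I(W;S_i)=I(W;Q|A)+I(W;A|S_i)=J(p,w_\mu)+h_i(p)\le U_K+\eta.$$
With probability $1-o(1)$, the empirical mutual information of $W^n$ and $s_i^n$ is therefore at least $I_\pi-U_K-2\eta$.

Player $i$ lists the codewords with this property among the first $2^{n(I_\pi+\eta)}$. The codewords are independent of $(s_i^n,\pi)$, so the expected size of the list is at most $2^{n(U_K+3\eta)+o(n)}$. A hash of rate $U_K+4\eta$ identifies $W^n$, and hence $a^n$. This proves $R^\star\le U_K$.

For a known i.i.d. strategy $p$, use the same scheme with a fixed description attaining $\Gamma(p)$, and replace $U_K$ by $\max_ih_i(p)+\Gamma(p)$. This gives the upper bound of Proposition 1. Its last assertion follows by continuity. ∎

## Appendix B. Proof of Theorem 2

### The inequality

Let $(\lambda,p_1,\dots,p_K)$ attain $U_k$, and put $\bar p=\sum_i\lambda_ip_i$. Choose $j$ with $\lambda_j\ge1/k$. Since $h_j$ is concave and nonnegative,
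$$\lambda_jh_j(p_j)+\Gamma(\bar p)\le h_j(\bar p)+\Gamma(\bar p)\le U_1.$$
The remaining terms add up to at most $(1-\lambda_j)U_1$. So $U_k\le(2-1/k)U_1$, and Theorem 1 gives the bounds on $R^\star$.

If $m$ is deterministic, then $\Gamma=0$. If $p\mapsto pm$ is injective, then all the $p_i$ coincide. In both cases $U_K=U_1$.

### Bounds for erasure structures

Suppose that $p$ gives weight $\lambda_j$ to mode $j$ and weight $\tau$ to the probes. If $C\subseteq V$ meets every edge, the signals with given $y$ and $x_C$ form an independent set. Therefore
$$h_j(p)\le\ell_j\lambda_j+\tau,\qquad\Gamma(p)\le2\sum_k\lambda_k|C\cap E_k|.\tag{5}$$

Let $p_j$ be uniform on the ordinary actions of mode $j$. Then $p_jm$ is uniform, and $h_j(p_j)=\ell_j$ for each player $j$. For uniform $Q^n=(Y^n,X^n)$, put
$$\Psi(T)=\frac1nI(M;X_T^n\,|\,Y^n,X_{V\setminus T}^n).$$
Then $\mathcal I(p_j)=\Psi(E_j)$. For each player $j$, (3) becomes
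$$R\ge\ell_j+\Psi(E_j)-o(1).\tag{6}$$

### Sharpness

Take $V=\{1,\dots,K\}$ with the single edge $V$, and $L=2$. For $1\le j\le K$, let $E_j=V\setminus\{j\}$ and $\ell_j=2$. Add a mode $0$ with $E_0=V$ and $\ell_0=0$.

Given $p$, choose $j\ge1$ with the largest $\lambda_j$, and apply (5) with $C=\{j\}$. This gives
$$\max_ih_i(p)+\Gamma(p)\le2\lambda_j+\tau+2(1-\tau-\lambda_j)\le2.$$
Since $h_1(p_1)=2$, we have $U_1=2$.

The four signals $(y,x+c(1,\dots,1))$, $c\in\mathbb Z_4$, conflict pairwise. So every description satisfies $H(X|W,Y)\le2K-2$, and $\Gamma(p_0)\ge2$. By (4) with $p=p'=p_0$, we get $\Psi(V)\ge2-o(1)$.

The chain rule and the independence of the $X_j^n$ give
$$\sum_{j=1}^K\Psi(E_j)=K\Psi(V)-\frac1n\sum_{j=1}^KI(M;X_j^n|Y^n)\ge(K-1)\Psi(V).$$
Averaging (6) over the players yields $R^\star\ge2+2(1-1/K)$. This matches the upper bound. ∎

## Appendix C. Proof of Theorem 3

### A two-layer code

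View $x^n$ as an array whose rows are the words $x_v^n$, $v\in V$. Given a play, call an array *compatible* if it meets two conditions:

- at each ordinary stage, it agrees with $x^n$ outside the hidden set;
- at each probe, it equals the $x$-part of one of the probe's two signals.

Every player knows the set of compatible arrays.

**Lemma 3.** *Consider an erasure structure with $\ell_j\ge\max(1,2|E_k|)$ for all modes $j,k$. Let $\Phi$ be a random map on arrays with the following properties, uniformly in the array and in the play.*

1. *For each mode $j$, the expected number of values of $\Phi$ on the arrays with prescribed rows outside $E_j$ is at most $2^{nc_j+o(n)}$.*
2. *With probability $1-o(1)$, no compatible array that differs from $x^n$ in every row of some edge has the same image as $x^n$.*

*Then $R^\star\le\max_j(\ell_j+c_j)$.*

*Proof.* Make $\Phi$ part of the seed. The mediator sends a hash of $(y^n,\Phi(x^n))$. Player $j$ lists the values of this pair over all sequences $q^n$ that his signals allow.

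Group these sequences according to $y_t$ at the stages of mode $j$, and according to $q_t$ at the other stages. Each stage offers at most $2^{\ell_j}$ choices, so there are at most $2^{n\ell_j}$ groups. Within a group, $y^n$ and the rows outside $E_j$ are fixed. By property 1, the list has expected size at most $2^{n(\ell_j+c_j)+o(n)}$.

At any rate above $\max_j(\ell_j+c_j)$, every player thus learns $\Phi(x^n)$ and $y^n$, and hence all the ordinary actions. He then picks a compatible array with image $\Phi(x^n)$. An array that is wrong at a probe differs from $x^n$ in every row of an edge. By property 2, he therefore identifies all the probes with probability $1-o(1)$. ∎

Fix $\delta>0$. Let $b_v$, $v\in V$, be independent random hashes of the rows, with $\lceil n(1+\delta)\rceil$ bits each. We need two observations about an edge $\{u,v\}$.

**(a)** If no hidden set contains both $u$ and $v$, the pair of rows $(u,v)$ has at most $4^n$ compatible values. So, with probability at least $1-4^{-\delta n}$, no value that is wrong in both rows matches both $b_u$ and $b_v$.

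**(b)** On any independent set, $x_u$ or $x_v$ is constant. Indeed, suppose that two members differ at $v$. They then share a value at $u$. A member with another value at $u$ would have to agree with both at $v$, which is impossible.

### The structure

Take $V=\{1,\dots,K\}$ with all pairs as edges. For $1\le j\le K$, let $E_j=\{j\}$ and $\ell_j=L=2$. Apply (5) with $C=V\setminus\{j\}$, where $\lambda_j$ is largest. As in Appendix B, this gives $U_1=2$.

By (b), at most one coordinate of $x$ varies on an independent set. For uniform $Q$ and any description, we thus have $\sum_jH(X_j|W)\le2$. Also $J(p_j,w)\ge2-H(X_j|W)$. For $k\le K$ it follows that
$$\Gamma\Big(\frac{p_1+\dots+p_k}k\Big)\ge2-\frac2k.$$
So $U_k\ge4-2/k$, with equality by Theorem 2. In particular $R^\star\ge U_2=3$.

Conversely, take $\Phi=(b_v)_{v\in V}$. Property 1 holds with $c_j=1+\delta$, and property 2 follows from (a). Lemma 3 gives $R^\star\le3+\delta$ for every $\delta>0$. ∎

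## Appendix D. Proof of Theorem 4

### The structure

Let $r$ be the rank function of a matroid on $N$. Add three elements $\alpha,\beta,\gamma$, called *tags*, and put $V=N\cup\{\alpha,\beta,\gamma\}$. The edges are the three pairs of tags and the pairs $\{\alpha,e\}$, $e\in N$.

We name the modes by their hidden sets. These are all the subsets of $N$, the three single tags, and the sets $E_B=(N\setminus B)\cup\{\alpha\}$ for the bases $B$. Put
$$c(E)=2|E\cap N|-r(N)+r(N\setminus E)+|E\setminus N|,$$
and let $L=4|V|$ and $\ell_E=L-c(E)$. Since $0\le c(E)\le2|V|$, we have $2|V|\le\ell_E\le L$. In particular the hypothesis of Lemma 3 on the $\ell_E$ holds.

The mode $\emptyset$ shows that $U_1\ge L$. For the reverse inequality, fix a mode $E$. Take $C=V\setminus\{\alpha\}$ if $\alpha\in E$, and $C=V\setminus E$ otherwise. Then $C$ meets every edge, and $2|C\cap E|\le c(E)$. By (5),
$$h_E(p)+\Gamma(p)\le L\lambda_E+\tau+2|V|(1-\tau-\lambda_E)\le L.$$
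Thus $U_1=L\le R^\star$.

### If $R^\star=L$, then $r$ is almost entropic

Take codes of rate $L+o(1)$ and stage error $o(1)$, and let $Q^n$ be uniform. By (6), $\Psi(E)\le c(E)+o(1)$ for every mode. Put
$$Z=(M,Y^n,X_\alpha^n,X_\beta^n,X_\gamma^n),\qquad f(T)=\frac1nH(X_T^n|Z)\quad(T\subseteq N).$$
The function $f$ is a nonnegative combination of entropy functions, so it is almost entropic. We show that $f\to r$. First, by the chain rule,
$$f(N)-f(T)=2|N\setminus T|-\Psi(N\setminus T)\ge r(N)-r(T)-o(1).\tag{7}$$

*Resolved coordinates.* Take a stage $t$ and an ordered pair of modes $(E,E')$. Apply Lemma 1 with $p_E$ before $t$ and $p_{E'}$ after $t$. This gives an independent set that is a function of
$$\big(M,\ Y^n,\ X_{V\setminus E}^{<t},\ X_{V\setminus E'}^{>t}\big).$$
The number of pairs is fixed. So with probability $1-o(1)$, uniformly in $t$, the sets of all the pairs contain $Q_t$.

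Say that a pair *resolves* $v$ if $x_v$ is constant on its set. By (b), each pair resolves an endpoint of each edge. If a random variable $\Omega$ determines the sets of certain pairs, then
$$H(X_{v,t}|\Omega)\le2\,\mathbb P(\text{none of these pairs resolves }v)+o(1).\tag{8}$$
To see this, condition also on the indicator that all the sets contain $Q_t$, which has entropy $o(1)$. When they do and $v$ is resolved, $X_{v,t}$ is known.

From now on, probabilities are also averaged over a uniform $t$.

*The tags.* For a tag $v$, let $\mathcal P_v$ be the event that some pair with $v\in E'$ resolves $v$. Such pairs use only the past of row $v$. Let $\mathcal F_v$ be the corresponding event for pairs with $v\in E$, which use only its future.

Apply (8) with $\Omega=(M,Y^n,X_{V\setminus\{v\}}^n,X_v^{<t})$ and average over $t$. The chain rule gives
$$2-\Psi(\{v\})\le2-2\,\mathbb P(\mathcal P_v)+o(1).$$
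Since $c(\{v\})=1$, this and its time reversal yield
$$\mathbb P(\mathcal P_v)\le\tfrac12+o(1),\qquad\mathbb P(\mathcal F_v)\le\tfrac12+o(1).\tag{9}$$

For distinct tags $u,v$, the pair $(\{u\},\{v\})$ shows that $\mathcal F_u$ or $\mathcal P_v$ always occurs. Taking $(u,v)=(\alpha,\beta),(\beta,\gamma),(\gamma,\alpha)$, we see that at least three of the six events always occur. If both $\mathcal P_\alpha$ and $\mathcal F_\alpha$ occur, the choices $(\beta,\gamma)$ and $(\gamma,\beta)$ show that at least four occur. By (9), the expected number is at most $3+o(1)$. Hence
$$\mathbb P(\mathcal P_\alpha\cap\mathcal F_\alpha)=o(1).\tag{10}$$

*The bases.* Fix a basis $B$. A pair that does not resolve $\alpha$ resolves every $e\in N$.

The pair $(E_B,E_B)$ can resolve $\alpha$ only on $\mathcal P_\alpha\cap\mathcal F_\alpha$, and its set is determined by $(Z,X_B^n)$. By (8) and (10),
$$f(N)-f(B)\le\frac1n\sum_t\sum_{e\in N}H(X_{e,t}|Z,X_B^n)=o(1).\tag{11}$$

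The pair $(N,E_B)$ can resolve $\alpha$ only on $\mathcal P_\alpha$, and its set is determined by $(Z,X_B^{>t})$. By (8) and (9),
$$f(B)=\frac1n\sum_tH(X_{B,t}|Z,X_B^{>t})\le|B|+o(1).\tag{12}$$

By (11), (12) and (7) with $T=\emptyset$, both $f(N)$ and $f(B)$ tend to $r(N)$. Then (7) gives $f(T)\le r(T)+o(1)$ for every $T$. Given $T$, choose a basis with $|B\cap T|=r(T)$. We obtain
$$f(T)\ge f(B)-f(B\setminus T)\ge|B|-|B\setminus T|-o(1)=r(T)-o(1).$$
So $f\to r$, and $r$ is almost entropic.

### If $r$ is almost entropic, then $R^\star=L$

Fix $0<\delta<1$. Choose random variables $(\xi_e)_{e\in N}$ with rational probabilities and with joint entropies within $\delta/2$ of $r$. Let $\mathcal C$ be their joint type class, at the largest admissible length not exceeding $n$. An element of $\mathcal C$ is a family of words indexed by $N$. For large $n$, the projections $\mathcal C_T$ satisfy
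$$\big|\log|\mathcal C_T|-nr(T)\big|\le\delta n\qquad(T\subseteq N).$$
Permutations of the positions act transitively on $\mathcal C$. So each element of $\mathcal C_T$ has exactly $|\mathcal C|/|\mathcal C_T|$ extensions.

*The map $\Phi$.* A *random copy* of $\mathcal C$ is its image under independent uniformly random injections $\mathcal C_{\{e\}}\to\mathbb Z_4^n$, $e\in N$. Its projection on $T$ contains a given array with probability $|\mathcal C_T|4^{-n|T|}$.

Draw $k_0=\lceil n^24^{n|N|}/|\mathcal C|\rceil$ independent copies. Let $\Phi_0(x_N^n)$ be the index of the first copy containing $x_N^n$. Set it to $0$ if there is none, which has probability at most $e^{-n^2}$. Let $\Phi_1$ consist of $\Phi_0$ and an independent hash of $x_N^n$ with $\lceil3\delta n\rceil$ bits. We apply Lemma 3 to
$$\Phi=(\Phi_1,b_\alpha,b_\beta,b_\gamma).$$

*Property 1.* Let $T\subseteq N$, and prescribe the rows in $N\setminus T$. A nonzero index can occur only if the projection of its copy contains these rows. The expected number of values of $\Phi_0$ is thus at most
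$$1+k_0|\mathcal C_{N\setminus T}|4^{-n|N\setminus T|}\le2^{n(c(T)+2\delta)+o(n)}.$$
Each mode hides at most one tag, and $c(E)=c(E\cap N)+|E\setminus N|$. So property 1 holds with $c_E=c(E)+6\delta$.

*Collisions.* Let $\tilde x_N^n$ differ from $x_N^n$ exactly in the rows of a nonempty set $D\subseteq N$. Condition on $\Phi_0(x_N^n)=k\ge1$ and on the preimage of $x_N^n$ in copy $k$. A preimage of $\tilde x_N^n$ in that copy must agree with this preimage outside $D$ and differ from it in every row of $D$. There are at most $|\mathcal C|/|\mathcal C_{N\setminus D}|$ candidates, and each is mapped to $\tilde x_N^n$ with probability $(4^n-1)^{-|D|}$. Taking into account the event $\Phi_0(x_N^n)=0$ and the extra hash, we get
$$\mathbb P\big(\Phi_1(\tilde x_N^n)=\Phi_1(x_N^n)\big)\le2^{-n(c(D)+\delta)+o(n)}.\tag{13}$$

*Property 2.* Observation (a) handles the edges between tags. For the edges $\{\alpha,e\}$, let $\lambda$ be the fraction of stages at which an ordinary action hides $\alpha$, and let $\tau$ be the fraction of probes.

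If $2\lambda+\tau\le1$, row $\alpha$ has at most $2^n$ compatible values. The hash $b_\alpha$ then rejects all the wrong ones with probability at least $1-2^{-\delta n}$.

Suppose that $2\lambda+\tau>1$. Fix a nonempty $D\subseteq N$, and put $d=r(N)-r(N\setminus D)$, so that $0\le d\le|D|$. We count the compatible values of $\tilde x_N^n$ that agree with $x_N^n$ outside the rows of $D$.

Every basis contains at least $d$ elements of $D$. So a mode that hides $\alpha$ hides at most $|D|-d$ elements of $D$. A probe offers at most $2\le2^{2|D|-d}$ choices. The logarithm of the count, divided by $n$, is therefore at most
$$\lambda(2|D|-2d)+\tau(2|D|-d)+(1-\lambda-\tau)\,2|D|=2|D|-d(2\lambda+\tau)\le c(D).$$
By (13) and a union bound over these values and over $D$, the map $\Phi_1$ rejects every wrong compatible $\tilde x_N^n$ with probability $1-o(1)$.

Property 2 thus holds in both cases, and Lemma 3 gives $R^\star\le L+6\delta$. Letting $\delta\to0$ yields $R^\star=L$.

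The structure is computable from the matroid, its probabilities are rational, and its private monitoring functions are deterministic. The undecidability statement now follows from Yashfe's theorem. ∎
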